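# OOD Generalization via Masked and Denoising Pre-training: A Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi et al. (2021) showed that an input-robust pre-trained model generalizes on out-of-distribution (OOD) data. They recommended adversarial pre-training, and speculated that masked language modeling already supplies some robustness. We determine how much it supplies at the population level.

For every data distribution, the minimizer of BERT's objective withstands an adversary who edits a small constant fraction of the input. Averaged over masking rates, its squared loss at most **doubles** and its top-1 error at most **triples**, up to a remainder that vanishes with the fraction and does not depend on the sequence length $d$. A construction shows that neither constant can be improved, and that cross-entropy admits no finite constant. For the squared loss, every distribution is within total variation $1/d$ of one on which $\omega(\log d)$ edits attain the factor two, whereas $o(\log d)$ edits are always harmless. We prove the same sharp factor two for Gaussian denoising under $\ell_\infty$ perturbations of dimension-free size.

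## 1. Introduction

A pre-trained model is rarely used on exactly the distribution it was trained on. Yi et al. (2021) measure its OOD performance by the worst risk in a Wasserstein ball. Their Theorems 4 and 5 transfer a small worst-case risk from pre-training data to downstream data, and they propose adversarial pre-training to make that risk small.

Their Section 5.3 reports something these theorems do not explain. BERT and RoBERTa resist small adversarial perturbations better than a randomly initialized network, although neither was trained adversarially. The authors suggest that learning to predict masked tokens produces some robustness by itself. This leads to our question: *how much can adversarial pre-training improve on standard pre-training?*

In general supervised learning the improvement can be arbitrarily large, since the Bayes classifier may rely on one fragile feature. We show that reconstruction objectives behave differently. Let an adversary see both the clean and the corrupted sequence and then edit $k$ of the $d$ input symbols, where $\log d\ll k\ll d$. Over all data distributions, the worst ratios are as follows (Corollary 2).

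| Loss on masked tokens | Adversarial risk of standard pre-training relative to that of optimal adversarial pre-training |
|---|---|
| Squared (Brier) loss | exactly 2 |
| Top-1 error | exactly 3 |
| Cross-entropy | unbounded |

The ratios are the same when the denominator is the clean Bayes risk. No smoothness, independence or margin assumption is placed on the data.

The upper bounds do not come from stability of the output, which a tiny attack can move by a constant amount per token. They come from two other constraints. The attacked prediction must still average to the honest posterior, and it cannot carry much new information about the hidden token. The adversary can therefore make the model confident without reason, and can do little else. Our construction shows that this much is possible.

We then turn to continuous inputs, where Yi et al. place their perturbations. The Bayes denoiser of any bounded distribution has the same sharp factor two.

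**Notations.** Logarithms are natural. We write $H$ for entropy, $D$ for Kullback–Leibler divergence, $d_H$ for Hamming distance and $\|\cdot\|$ for the Euclidean norm. The 1-Wasserstein distance for $d_H$ is $\mathsf W_1$. The vocabulary $\Sigma$ has size $N\ge2$ and contains symbols $0$ and $1$. Its probability simplex is $\Delta$, with vertices $e_a$.

## 2. Related Work

**Robustness from Pre-Training.** The robustness of masked and denoising objectives has been studied empirically by Yi et al. (2021), Huang et al. (2023) and You et al. (2023). Chiang (2021) analyzes robustness to simplicity bias. Xing et al. (2024) and Kumano (2026) separate adversarial from standard pre-training for particular architectures and data models. Randomized smoothing (Cohen et al., 2019; Carlini et al., 2023) certifies a class label within an $\ell_2$ radius comparable to the noise level, which is an $\ell_\infty$ radius of order $d^{-1/2}$. We know of no earlier distribution-free comparison between the adversarial and clean risks of the unmodified Bayes predictor at a constant per-coordinate radius.

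**Posterior Sampling and Mismatch.** A posterior sample has twice the squared error of the posterior mean; see Cover and Hart (1967) and Blau and Michaeli (2018). Jalal et al. (2021) prove a factor-two guarantee for posterior sampling under arbitrary measurements, and robustness to a wrong prior under Gaussian measurement matrices. The results of Verdú (2010) and Polyanskiy and Wu (2016) apply to shifts made *before* noise is added. Our adversary acts *after* seeing the mask and the noise.

**Concentration of Posteriors.** Pinning and overlap-concentration theorems control second moments of general posteriors (Montanari, 2008; Raghavendra and Tan, 2012; Barbier, 2021; Barbier and Panchenko, 2022). This handles changes of measure of polynomial size, and hence a logarithmic number of edits (Proposition 1). Our upper bounds handle changes of measure of size $e^{cd}$.

**Borrowed Tools.** The envelope in Definition 2 is the concavification of Aumann and Maschler (1995) and Kamenica and Gentzkow (2011). The use of a noisier auxiliary observation is inspired by Ozarow (1980). Our construction combines the exponential race behind the functional representation lemma of Li and El Gamal (2018) with the mixture bound of Solomonoff (1978).

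## 3. Masked Pre-Training Is Robust up to a Sharp Constant

This section proves the upper bounds and then gives the matching construction.

### 3.1 The Standardly Pre-Trained Model Generalizes on OOD Data

Let $X\sim P$, where $P$ is any distribution on $\Sigma^d$. Fix a replacement rate $\rho\in(0,1/2]$ and put
$$\mathsf K(z\mid a)=(1-\rho)\mathbf 1_{\{z=a\}}+\rho/N,\qquad \Lambda=N/\rho .$$
Independently over positions, draw $Z_i\sim\mathsf K(\cdot\mid X_i)$ and an independent uniform $U_i\in[0,1]$. At visibility rate $t$, the masked set is $M_t=\{i:U_i>t\}$. The model's input $Y^t$ equals the mask symbol $\star$ on $M_t$ and equals $Z$ elsewhere. Its law is denoted by $P^t$.

BERT's corruption rule (Devlin et al., 2019), applied independently to each position, is the case $t=0.88$ and $\rho=0.015/0.88$.

A predictor $g$ maps an input $y$ to vectors $g_1(y),\dots,g_d(y)\in\Delta$. Every distribution $Q$ on $\Sigma^d$ defines a predictor $g^Q$, whose outputs are the marginals of
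$$Q(x\mid y)\ \propto\ Q(x)\prod_{i:\,y_i\ne\star}\mathsf K(y_i\mid x_i).$$
All inputs have positive probability when $0<t<1$. Hence every minimizer of the population masked-token cross-entropy agrees with $g^P$ at all masked positions of all inputs. We call $g^P$ the standardly pre-trained model.

**Definition 1.** An *attack* is a random input $Y'\in(\Sigma\cup\{\star\})^d$ jointly distributed with $(X,Y^t)$. For a loss $\ell$, its risk is
$$\frac1{(1-t)d}\,\mathbb E\sum_{i\in M_t}\ell\big(g_i(Y'),X_i\big).\tag{1}$$
We use three versions of this quantity.

- $R^{\rm ood}_t(g,r)$ is the supremum of (1) over attacks with $\mathbb E\,d_H(Y^t,Y')\le rd$.
- $R^{\rm adv}_t(g,k)$ is the supremum over attacks with $d_H(Y^t,Y')\le k$ almost surely.
- $R^*_t$ is the value of (1) for $g=g^P$ and $Y'=Y^t$.

A bar, as in $\bar R^*$, denotes the integral over $t\in(0,1)$.

The first two are the worst risks in a $\mathsf W_1$ ball and a $\mathsf W_\infty$ ball, when inputs move and targets are kept. We prove upper bounds for the larger ball and lower bounds for the smaller one.

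The top-1 error is $\ell(p,a)=\mathbf 1_{\{a\neq\arg\max p\}}$, with a fixed rule for ties. A loss is *regular* if it takes values in $[0,2]$ and $|\ell(p,a)-\ell(q,a)|\le2\|p-q\|_1$. The Brier loss $\|p-e_a\|^2$ is regular. For $m\in\Delta$, write $\ell(p,m)=\sum_am(a)\ell(p,a)$.

**Definition 2.** The *envelope* of a regular loss is
$$\ell^\sharp(m)=\sup\{\mathbb E\,\ell(p,m):\ p\text{ is a random element of }\Delta,\ \mathbb Ep=m\}.$$
We set $R^\sharp_t=\frac1{(1-t)d}\mathbb E\sum_{i\in M_t}\ell^\sharp(g^P_i(Y^t))$.

For the Brier loss, $\ell(p,m)=\|p-m\|^2+1-\|m\|^2$. If $\mathbb Ep=m$, then $\mathbb E\|p-m\|^2\le1-\|m\|^2$, with equality when $p$ is always a vertex. Therefore
$$R_t^\sharp=2R_t^*\qquad\text{for the Brier loss.}\tag{2}$$

Finally, let $h(u)=\frac1d\sum_iH(Z_i\mid Y^u_{-i})$, where $Y^u_{-i}$ omits position $i$. This function is non-increasing and takes values in $[0,\log N]$.

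**Theorem 1.** *Let $P,Q$ be arbitrary distributions on $\Sigma^d$. Let $0<r\le1$ and $0<\eta\le\min\{t,1-t\}$, and put*
$$\epsilon=2r\log(\Lambda/r)+D(P^t\|Q^t)/d .$$
*For the top-1 error,*
$$R_t^{\rm ood}(g^Q,r)\le3R^*_{t-\eta}+6\sqrt{\epsilon/\eta}.\tag{3}$$
*For every regular loss,*
$$R_t^{\rm ood}(g^Q,r)\le R^\sharp_{t-\eta}+15\sqrt{\epsilon/\eta+h(t-\eta)-h(t+\eta)}.\tag{4}$$

**Remark 1.** The parameter $\eta$ accommodates distributions, such as error-correcting codes, whose Bayes risk drops abruptly at one masking rate. Since $h$ is monotone and bounded, its increment in (4) is small at most rates.

Averaging over $t$ gives a transfer bound in the style of Yi et al.

**Corollary 1.** *Suppose that on pre-training data from $P_0$, the masked-token cross-entropy of $g^Q$, averaged over $t$, exceeds its minimum by at most $\mathcal E$. For downstream data from $P$, put*
$$\bar\epsilon=2r\log(\Lambda/r)+\mathcal E+2\log\Lambda\cdot\mathsf W_1(P,P_0)/d.$$
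*Then*
$$\bar R^{\rm ood}(g^Q,r)\le c\,\bar R^*+30(\bar\epsilon\log N)^{1/4},$$
*with $c=2$ for the Brier loss and $c=3$ for the top-1 error.*

The proofs are in Appendix A.1. We note three features of the bound.

1. The length $d$ enters only through per-token quantities, so the adversary may edit linearly many symbols.
2. Only the *clean* pre-training loss is assumed to be nearly optimal. Theorems 4 and 5 of Yi et al. assume a small worst-case loss.
3. The domain shift is measured by $\mathsf W_1(P,P_0)/d$. This never exceeds the total variation distance used in their theorems, and it can be small when the supports are disjoint.

### 3.2 The Constants Cannot Be Improved

Write $P$ as a finite mixture of product distributions,
$$P=\sum_{v\in\mathcal V}\lambda(v)P_v,\qquad P_v=\pi^v_1\otimes\dots\otimes\pi^v_d,\qquad\lambda(v)>0.$$
This is always possible using point masses. Let $(\zeta_v)$ be independent exponential variables of mean one. For $0<\theta<1$, define
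$$S=\sum_v\frac{\lambda(v)}{\zeta_v},\qquad Q=(1-\theta)P+\frac\theta S\sum_v\frac{\lambda(v)}{\zeta_v}P_v.\tag{5}$$
The distribution $Q$ reweights a fraction $\theta$ of the data by heavy-tailed factors. For a typical input, some component then has inverse-polynomial posterior weight. A few edits suffice to make the model believe in that component.

**Theorem 2.** *Let $\ell$ be regular. Suppose that $\ell$ is convex in its first argument, or that $P$ is a product distribution. Put*
$$L=\log(1/\theta)+2\log\big(2+d\log(N+1)\big)+2,\qquad \gamma=\frac{2k}{(1-t)d}+\sqrt{\frac{8L}{(1-t)k}} .$$
*There is a decomposition of $P$ for which (5) satisfies, on data from $P$,*
$$\mathbb E_\zeta\,R^{\rm adv}_t(g^Q,k)\ \ge\ R_t^\sharp-2\gamma\qquad\text{for all }0<t<1\text{ and integers }k\ge1 .$$

For $\theta=1/d$ and fixed $N$, we have $L=O(\log d)$ and $D(P\|Q)=O(1/d)$. Thus the envelope in (4) is attained by models arbitrarily close to the truth. For the Brier loss this holds near *every* $P$. Taking $Q$ itself as the data distribution gives the table in the introduction.

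**Corollary 2.** *Fix $N$ and $\rho$, and let $k_d/\log d\to\infty$ and $k_d/d\to0$. The least $c$ for which*
$$\limsup_{d\to\infty}\ \sup_P\ \big[\bar R^{\rm adv}(g^P,k_d)-c\,\bar R^*\big]\le0$$
*is $2$ for the Brier loss and $3$ for the top-1 error. For cross-entropy, no finite $c$ works. All three statements remain true when $\bar R^*$ is replaced by the adversarial pre-training optimum $\inf_g\bar R^{\rm adv}(g,k_d)$.*

The logarithmic number of edits is also of the right order. This follows from the standard pinning argument.

**Proposition 1.** *For the Brier loss and every $P$,*
$$\sqrt{\bar R^{\rm adv}(g^P,k)}\le\sqrt{\bar R^*}+2\Lambda^kd^{-1/4}.$$

So the Brier ratio is one for $k\le\log d/(5\log\Lambda)$. It is two throughout the range $\log d\ll k\ll d$. The proofs are in Appendix A.2.

## 4. Denoising Pre-Training Has the Same Factor of Two

In this section, $P$ and $Q$ are distributions on $\{x\in\mathbb R^d:\|x\|\le\sqrt d\}$, which contains $[-1,1]^d$. The input is $Y^t=X+B_t/t$, where $B$ is an independent standard Brownian motion. The noise variance is thus $1/t$, and $P^t$ again denotes the law of the input.

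The denoiser $g^Q(y)$ is the mean of
$$Q_t(dx\mid y)\propto e^{t\langle y,x\rangle-t\|x\|^2/2}\,Q(dx).$$
The risk of an attack is $\frac1d\mathbb E\|g^Q(Y')-X\|^2$, and $R_t^*$ is the clean Bayes risk. Let $R_t^{\rm ood}(g^Q,r)$ be the supremum over attacks with $\mathbb E\|Y'-Y^t\|\le r\sqrt d$. These include all $\ell_\infty$ attacks of size $r$.

**Theorem 3.** *Let $0<\eta<t$ and $\epsilon=2tr+D(P^t\|Q^t)/d$. Then*
$$R_t^{\rm ood}(g^Q,r)\le2R^*_{t-\eta}+\frac{2\epsilon}\eta+\sqrt{\frac{8\epsilon}\eta}+\frac{\sqrt{8\epsilon(1+t)}}t .$$

**Theorem 4.** *Let $P$ be any distribution on $\{-1,1\}^d$, and let $Q$ be given by (5) with point masses. Take $L$ as in Theorem 2 with $N=2$. For all $t,r>0$, there is an attack with $\|Y'-Y^t\|_\infty\le r$ such that*
$$\Big(\tfrac1d\,\mathbb E\|g^Q(Y')-X\|^2\Big)^{1/2}\ge\sqrt{2R_t^*}-\sqrt{\frac{2L}{trd}},$$
*where the expectation includes $\zeta$.*

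Neither theorem averages over the noise level. The proofs are in Appendix B.

**Remark 2.** Let $P$ be uniform on the cube, fix $t$, and take $\theta=1/d$ and $(\log d)/d\ll r\ll1$. The Bayes risk $R^*_t$ of $P$ is positive and independent of $d$. On data from a suitable realization of $Q$, the exact denoiser $g^Q$ has adversarial risk at least $2R_t^*-o(1)$, because $Q\ge(1-\theta)P$. The $t$-Lipschitz denoiser $y\mapsto(\tanh(ty_i))_i$ has adversarial risk $R_t^*+o(1)$ on the same data. Adversarial pre-training therefore gains the full factor two.

## 5. Discussion

Theorem 1 uses two properties of the model. The following examples, with $\Sigma=\{0,1\}$, show that neither can be dropped.

**Random Replacement Is Necessary.** Let $\rho=0$ and
$$P=(1-\alpha)\delta_{0^d}+\alpha\big(\tfrac13e_0+\tfrac23e_1\big)^{\otimes d}.$$
The Bayes top-1 error is at most $\alpha$. Setting the first input symbol to $1$ excludes the first component, so $g^P$ predicts $1$ at every other masked position. One edit thus causes error at least $(1-\alpha)(1-1/d)$. Masking alone gives no guarantee, while a positive replacement rate enters Theorem 1 only through $\log(1/\rho)$.

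**Small Loss Alone Is Not Sufficient.** Let $P=\delta_{0^d}$. Consider the predictor that outputs $\frac13e_0+\frac23e_1$ everywhere if the first $k$ input symbols equal $1$, and outputs $e_0$ otherwise. Its excess cross-entropy is at most $\Lambda^{-k}\log3$, yet $k$ edits give top-1 error one. Corollary 1 rules out this behavior when the predictions are the posterior marginals of one joint distribution.

**Scope.** A trained Transformer need not have the form $g^Q$. Our results describe what the objective guarantees at its optimum, and for nearly optimal models of that form. They concern the reconstruction task and do not analyze fine-tuning. The leading constants are sharp, but we do not claim that the remainders are.

## 6. Conclusion

We quantified the suggestion of Yi et al. that masked pre-training confers robustness. For every data distribution, and up to the stated remainders, a small attack can at most double the squared reconstruction loss of the optimal model and triple its top-1 error. A slight reweighting of the data attains these factors. They are therefore exactly the largest gains that adversarial pre-training can offer in this setting.

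## A. Proofs for Section 3

We use the chain rule, convexity and data processing for $D$, together with
$$D(p\|q)\ge\tfrac12\|p-q\|_1^2\quad\text{(Pinsker)},\qquad D(p\|q)\ge\sum_z\big(\sqrt{p(z)}-\sqrt{q(z)}\big)^2 .$$
The divergence from a product measure is at least the sum of the marginal divergences.

Write $p\mathsf K$ for the output law of the replacement channel on input law $p$. Since $\rho\le1/2$,
$$\|p-q\|_1\le2\|p\mathsf K-q\mathsf K\|_1.\tag{6}$$
One edit multiplies the likelihood by a function of $x$ whose maximum is at most $\Lambda^2$ times its minimum. Hence
$$Q(x\mid y')\le\Lambda^{2d_H(y,y')}\,Q(x\mid y).\tag{7}$$

### A.1 Proofs for Section 3.1

#### A.1.1 Proof of Theorem 1

Fix an admissible attack. Realize it so that $Y'$ is independent of $(Z,U)$ given $(X,Y^t)$. Put $s=t-\eta$ and $\tau=\eta/(1-s)$. Given $(X,Y^s)$, each position of $M_s$ is visible in $Y^t$ independently with probability $\tau$.

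Let $I$ be an independent uniform index. We write $\bar{\mathbb E}$ and $\bar H$ for expectation and entropy conditional on the event $I\in M_t$. Define
$$\mathcal G=\sigma(I,Y^s),\qquad m=g_I^P(Y^s),\qquad p=g_I^Q(Y'),\qquad\bar p=\bar{\mathbb E}[p\mid\mathcal G].$$
The risk (1) equals $\bar{\mathbb E}\,\ell(p,X_I)$.

Conditioning on $I\in M_t$ and conditioning on $I\in M_s$ give the same law to $(I,X,Y^s)$. Consequently,
$$\bar{\mathbb E}[e_{X_I}\mid\mathcal G]=m,\qquad\bar{\mathbb E}\,\ell(m,m)=R_s^*,\qquad\bar{\mathbb E}\,\ell^\sharp(m)=R_s^\sharp.\tag{8}$$

The first lemma says that the attacked prediction averages to the honest posterior.

**Lemma 1.** $\bar{\mathbb E}\|\bar p-m\|_1\le6\sqrt{\epsilon/\eta}$.

*Proof.* Draw $X'\sim Q(\cdot\mid Y')$ using fresh randomness. Compare the law of $(X',Y^t,Y^s)$ with the reference law in which $X'\sim Q$ and both inputs are generated from $X'$.

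By (7) and convexity, the conditional law of $X'$ given $Y^t$ has mean divergence at most $2rd\log\Lambda$ from $Q(\cdot\mid Y^t)$. Under both laws, $Y^s$ arises from $Y^t$ by the same independent masking. The two joint laws therefore have divergence at most
$$D(P^t\|Q^t)+2rd\log\Lambda\le\epsilon d.$$

For $i\in M_s$ and $z\in\Sigma$, let
$$\alpha_i(z)=\mathbb P(Y_i^t=z\mid X',Y^s),\qquad\beta_i(z)=\tau\,\mathsf K(z\mid X_i').$$
Under the reference law, the coordinates of $Y^t$ are independent given $(X',Y^s)$, and $\beta_i$ plays the role of $\alpha_i$. The chain rule and the inequalities listed above give
$$\mathbb E\sum_{i\in M_s}\sum_z\big(\sqrt{\alpha_i(z)}-\sqrt{\beta_i(z)}\big)^2\le\epsilon d .$$
Both $\sum_{i\in M_s}\|\alpha_i\|_1$ and $\sum_{i\in M_s}\|\beta_i\|_1$ have mean $\eta d$. By Cauchy–Schwarz,
$$\mathbb E\sum_{i\in M_s}\|\alpha_i-\beta_i\|_1\le\sqrt{\epsilon d\cdot4\eta d}=2d\sqrt{\epsilon\eta}.\tag{9}$$

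Let $\tilde m_i=\mathbb E[e_{X'_i}\mid Y^s]$. Then
$$\mathbb E[\alpha_i\mid Y^s]=\tau\,g_i^P(Y^s)\mathsf K,\qquad\mathbb E[\beta_i\mid Y^s]=\tau\,\tilde m_i\mathsf K.$$
Using (6), (9) and $\tau(1-s)=\eta$, we obtain
$$\bar{\mathbb E}\|\tilde m_I-m\|_1=\frac{\mathbb E\sum_{i\in M_s}\|\tilde m_i-g_i^P(Y^s)\|_1}{(1-s)d}\le4\sqrt{\epsilon/\eta}.$$

It remains to account for the conditioning on $I\in M_t$. Since $g_i^Q(Y')$ is the conditional mean of $e_{X'_i}$, on $\{I=i\}$ we have
$$\bar p=\frac{\mathbb E[e_{X_i'}(1-\|\alpha_i\|_1)\mid Y^s]}{1-\tau}=\tilde m_i+\frac{\mathbb E[e_{X_i'}(\|\beta_i\|_1-\|\alpha_i\|_1)\mid Y^s]}{1-\tau}.$$
Now $(1-\tau)(1-s)=1-t\ge\eta$, so (9) gives $\bar{\mathbb E}\|\bar p-\tilde m_I\|_1\le2\sqrt{\epsilon/\eta}$. Adding the two bounds proves the lemma. ∎

The second lemma says that the attack reveals little about a typical hidden token. Let $\mathcal H=\sigma(I,Y^s,Y^t,Y')$ and $n=\bar{\mathbb E}[e_{X_I}\mid\mathcal H]$.

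**Lemma 2.** $\bar{\mathbb E}\|n-m\|_1\le\sqrt{8\big(\epsilon/\eta+h(s)-h(t+\eta)\big)}$.

*Proof.* Let $r_i=\mathbb P(Y_i'\ne Y_i^t)$. The function $u\log(eN/u)$ is concave and increasing on $[0,1]$. Hence
$$H(Y'\mid Y^t)\le\sum_ir_i\log(eN/r_i)\le dr\log(eN/r)\le\epsilon d.$$

Let $T=M_t\setminus M_{t+\eta}$. Given $Y^t$, both $T$ and $Y^s$ are independent of $(Z,Y')$, and $T$ contains each masked position with probability $\eta/(1-t)$. Subadditivity of entropy yields
$$\eta d\,\bar H(Z_I\mid\mathcal H)\ge H(Z_T\mid T,Y^t,Y')\ge H(Z_T\mid T,Y^t)-\epsilon d.$$

For fixed disjoint sets $A$ and $T$,
$$H(Z_T\mid Z_A)\ge\sum_{i\in T}H\big(Z_i\mid Z_{(A\cup T)\setminus\{i\}}\big).$$
Take $A=M_t^c$ and average over $U$. The event $i\in T$ has probability $\eta$ and is independent of $(A\cup T)\setminus\{i\}$. Thus $H(Z_T\mid T,Y^t)\ge\eta d\,h(t+\eta)$.

The conditional laws of $Z_I$ given $\mathcal H$ and given $\mathcal G$ are $n\mathsf K$ and $m\mathsf K$. Also $\bar H(Z_I\mid\mathcal G)=h(s)$. It follows that
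$$\bar{\mathbb E}D(n\mathsf K\|m\mathsf K)=\bar H(Z_I\mid\mathcal G)-\bar H(Z_I\mid\mathcal H)\le h(s)-h(t+\eta)+\epsilon/\eta.$$
Pinsker's inequality and (6) complete the proof. ∎

*Proof of Theorem 1.* For (3), let $b=\arg\max m$. If $\arg\max p\ne b$, then $p(b)\le1/2$. So the top-1 error satisfies
$$\ell(p,X_I)\le\mathbf 1_{\{X_I\ne b\}}+2(1-p(b)).$$
The symbol $b$ is $\mathcal G$-measurable. By (8), the right side has mean at most $3R_s^*+\bar{\mathbb E}\|\bar p-m\|_1$. Lemma 1 gives (3).

For (4), note that $p$ is $\mathcal H$-measurable and $\ell\in[0,2]$. Therefore
$$\bar{\mathbb E}\,\ell(p,X_I)=\bar{\mathbb E}\,\ell(p,n)\le\bar{\mathbb E}\,\ell(p,m)+\bar{\mathbb E}\|n-m\|_1.$$
A maximal coupling of $\bar p$ and $m$ gives a $\mathcal G$-measurable stochastic matrix $\Phi$ with
$$\bar p\,\Phi=m,\qquad2\sum_a\bar p(a)(1-\Phi_{aa})=\|\bar p-m\|_1 .$$
The vector $p\Phi$ has conditional mean $m$, and $\|p-p\Phi\|_1\le2\sum_ap(a)(1-\Phi_{aa})$. By regularity and Definition 2,
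$$\bar{\mathbb E}[\ell(p,m)\mid\mathcal G]\le\ell^\sharp(m)+2\|\bar p-m\|_1.$$
Apply (8) and both lemmas, and use $12+\sqrt8<15$. ∎

#### A.1.2 Proof of Corollary 1

We first bound the divergence by the pre-training loss. Apply the chain rule in the random order given by $U$, as in order-agnostic modeling (Uria et al., 2014). Data processing then gives
$$D(P_0^1\|Q^1)=\sum_i\int_0^1\mathbb E_{P_0}\Big[D\big(g_i^{P_0}(Y^u)\mathsf K\,\big\|\,g_i^Q(Y^u)\mathsf K\big)\,\Big|\,i\in M_u\Big]du\le d\,\mathcal E.$$

Next we argue as in Polyanskiy and Wu (2016). The function $\log(P^1/Q^1)$ is $2\log\Lambda$-Lipschitz on $(\Sigma^d,d_H)$. Using common replacement noise shows that $\mathsf W_1(P^1,P_0^1)\le\mathsf W_1(P,P_0)$. Since $\mathbb E_{P_0^1}\log(P^1/Q^1)\le D(P_0^1\|Q^1)$, we get
$$D(P^t\|Q^t)\le D(P^1\|Q^1)\le d\,\mathcal E+2\log\Lambda\cdot\mathsf W_1(P,P_0).$$
Thus $\epsilon\le\bar\epsilon$ for every $t$.

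The claim is trivial if $\bar\epsilon\log N>1/16$. Otherwise take $\eta=\sqrt{\bar\epsilon/\log N}<1/2$ and integrate Theorem 1 over $[\eta,1-\eta]$. The remaining rates contribute at most $4\eta$, and
$$\int_\eta^{1-\eta}\big(h(t-\eta)-h(t+\eta)\big)dt\le2\eta\log N.$$
By Jensen's inequality, the total remainder is at most
$$4\eta+15\sqrt3\,(\bar\epsilon\log N)^{1/4}\le30(\bar\epsilon\log N)^{1/4}.$$
The leading constants come from (2) and (3). ∎

### A.2 Proofs for Section 3.2

#### A.2.1 Proof of Theorem 2

Both decompositions used below have $|\mathcal V|\le(N+1)^d$, which we assume throughout. The next lemma holds for any observation channel with positive likelihoods, so it also applies to Gaussian noise.

**Lemma 3.** *Let $Y$ be an observation of $X\sim P$, with $(X,Y)$ independent of $\zeta$. Let $\lambda(\cdot\mid Y)$ be the posterior on components under $P$, and put $V=\arg\min_v\zeta_v/\lambda(v\mid Y)$.*

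1. *Given $(X,Y)$, the law of $V$ is $\lambda(\cdot\mid Y)$.*
2. *We have $Q(\cdot\mid Y)\ge w\,P_V(\cdot\mid Y)$ for some $w=w(Y,\zeta)\in(0,1]$ with $\mathbb E\log(1/w)\le L$.*

*Proof.* Given $(X,Y)$, the variables $\zeta_v/\lambda(v\mid Y)$ are independent exponentials with rates $\lambda(v\mid Y)$. This proves the first claim. It also shows that their minimum $\zeta_*$ has mean one.

Let $f_v,f_P,f_Q$ be the densities of the observation under $P_v,P,Q$. The term indexed by $V$ in the sum defining $Q$ has posterior weight
$$w=\frac{\theta\lambda(V)f_V(Y)}{S\,\zeta_V\,f_Q(Y)}=\frac{\theta f_P(Y)}{S\,\zeta_*\,f_Q(Y)} .$$
Jensen's inequality gives $\mathbb E\log\zeta_*\le0$ and $\mathbb E\log(f_Q(Y)/f_P(Y))\le0$.

To bound $S$, put $b=1/(2+\log|\mathcal V|)\le1/2$. The map $u\mapsto u^{1-b}$ is subadditive and concave, and $\mathbb E\zeta_v^{b-1}=\Gamma(b)\le1/b$. Hence
$$\mathbb ES^{1-b}\le\frac1b\sum_v\lambda(v)^{1-b}\le\frac{|\mathcal V|^b}b\le\frac eb.$$
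So $\mathbb E\log S\le2\log(e/b)$, which proves the second claim. ∎

**Lemma 4.** *There is an attack with at most $k$ edits such that*
$$\frac1{(1-t)d}\,\mathbb E\sum_{i\in M_t}\|g_i^Q(Y')-\pi_i^V\|_1\le\gamma .$$

*Proof.* Condition on $(\zeta,X,Y^t)$. If $|M_t|<k$, make no edit; the sum is then at most $2k$.

Otherwise, order $M_t$ uniformly at random as $i_1,i_2,\dots$, and draw $z_j\sim\pi_{i_j}^V\mathsf K$ independently for $j\le k$. Let $y^{(j)}$ be $Y^t$ with positions $i_1,\dots,i_j$ filled by $z_1,\dots,z_j$. The attack is $Y'=y^{(J)}$, with $J$ uniform on $\{0,\dots,k-1\}$.

Fix the order. Because $P_V$ is a product measure, the law of $(z_1,\dots,z_k)$ is the predictive law of $(Z_{i_1},\dots,Z_{i_k})$ under $P_V(\cdot\mid Y^t)$. By Lemma 3, the predictive law under $Q(\cdot\mid Y^t)$ is pointwise at least $w$ times this law. The chain rule gives
$$\sum_{j=0}^{k-1}\mathbb E\,D\big(\pi^V_{i_{j+1}}\mathsf K\,\big\|\,g^Q_{i_{j+1}}(y^{(j)})\mathsf K\big)\le\log(1/w).$$

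Now average over the order. Given $y^{(j)}$, the index $i_{j+1}$ is uniform over the unfilled positions. By Pinsker's inequality and (6), the expected average of $\|g_i^Q(Y')-\pi_i^V\|_1$ over those positions is at most $\sqrt{8\log(1/w)/k}$. The conditional mean of the whole sum is therefore at most
$$2k+|M_t|\sqrt{8\log(1/w)/k}.$$
Take expectations and apply Cauchy–Schwarz, using $\mathbb E|M_t|^2\le(1-t)d^2$ and Lemma 3. ∎

*Proof of Theorem 2.* By Lemma 3, $V$ and $X$ are independent given $Y^t$. By Lemma 4 and regularity, it is enough to choose the decomposition so that, for $i\in M_t$ and $m_i=g_i^P(Y^t)$,
$$\mathbb E[\ell(\pi_i^V,m_i)\mid Y^t]=\ell^\sharp(m_i).\tag{10}$$

If $\ell$ is convex, Jensen's inequality gives $\ell^\sharp(m)=\sum_am(a)\ell(e_a,m)$. Decompose $P$ into point masses. Then $V$ is a posterior sample and $\pi_i^V=e_{V_i}$, so (10) holds.

If $P$ is a product, then $m_i$ is its $i$-th marginal whenever $i$ is masked. The set $\{(p,\ell(p,m_i)):p\in\Delta\}$ is compact and lies in an affine space of dimension $N$. By Carathéodory's theorem, the supremum defining $\ell^\sharp(m_i)$ is attained by a law $\lambda_i$ with at most $N+1$ atoms. Take $\lambda=\bigotimes_i\lambda_i$ and $\pi_i^v=v_i$. This is a decomposition of $P$, since $\lambda_i$ has mean $m_i$. At a masked position, the posterior law of $V_i$ is still $\lambda_i$. This proves (10). ∎

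#### A.2.2 Proof of Corollary 2

The upper bounds follow from Corollary 1 with $P_0=Q=P$ and $r=k_d/d$, together with $\bar R^*\le\inf_g\bar R^{\rm adv}(g,k_d)$.

For the lower bounds, fix $0<\alpha<1/2$ and take
$$m=(1-\alpha)e_0+\alpha e_1,\qquad P=m^{\otimes d},\qquad\theta=1/d.$$
Then $\gamma\to0$ for every fixed $t$. We first evaluate $g^Q$ on data from $P$, averaging over $\zeta$.

*Brier loss.* The constant prediction $m$ has risk $2\alpha(1-\alpha)$. Theorem 2 gives adversarial risk at least $4\alpha(1-\alpha)-o(1)$.

*Top-1 error.* The constant prediction $m$ has risk $\alpha$. Fix $q\in(1/2,1)$ and put $\beta=\alpha/q$. Decompose each coordinate independently into $(1-q)e_0+qe_1$ with weight $\beta$, and $e_0$ with weight $1-\beta$. Any vector at $\ell_1$ distance less than $2q-1$ from one of these has the same top symbol as that vector. By Lemma 4 and Markov's inequality, the adversarial risk is at least
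$$\beta(1-\alpha)+(1-\beta)\alpha-\frac{\gamma}{2q-1}.$$
As $d\to\infty$ and then $q\downarrow1/2$, this tends to $3\alpha-4\alpha^2$. Its ratio to $\alpha$ tends to $3$ as $\alpha\downarrow0$.

*Cross-entropy.* The constant uniform prediction has risk $\log N$. Use the decomposition into point masses. A masked position has $V_i\ne X_i$ with probability $2\alpha(1-\alpha)$. On that event,
$$g_i^Q(Y')(X_i)\le\|g_i^Q(Y')-e_{V_i}\|_1 .$$
At a random masked position, the right side tends to zero in probability by Lemma 4. Hence the adversarial risk tends to infinity.

By Fatou's lemma, these lower bounds persist after integration over $t$. For each $d$, fix a realization of $Q$ that achieves them.

Now let the data come from $Q$. The adversarial risk is the expectation of a nonnegative pointwise maximum, and $Q\ge(1-\theta)P$. It is therefore at least $1-\theta$ times its value under $P$. The constant predictors above are unaffected by attacks, and their risks increase by at most $2\theta$. They bound both the clean Bayes risk and the adversarial pre-training optimum for $Q$. This proves all the lower bounds. ∎

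#### A.2.3 Proof of Proposition 1

Let $C$ be the covariance matrix of $(e_{X_i})_{i\in M_t}$ given $Y^t$. Apply Jensen's inequality and (7) to each centered linear functional of this vector. For $d_H(y',Y^t)\le k$, this gives
$$\sum_{i\in M_t}\|g_i^P(y')-g_i^P(Y^t)\|^2\le\Lambda^{2k}\|C\|_{\rm op}\le\Lambda^{2k}\|C\|_F.\tag{11}$$

Put $b(t)=R_t^*$. Differentiating in the inclusion probability of each position shows that $-d\,b'(t)$ is a sum over ordered pairs $i\ne j$. Each term is the expected drop in the Bayes Brier loss for $X_i$ when $Z_j$ is added to $Y^t_{-ij}$, namely
$$\mathbb E\sum_z\frac{\|\mathrm{Cov}(e_{X_i},\mathbf 1_{\{Z_j=z\}}\mid Y^t_{-ij})\|^2}{\mathbb P(Z_j=z\mid Y^t_{-ij})}\ \ge\ (1-\rho)^2\,\mathbb E\|\mathrm{Cov}(e_{X_i},e_{X_j}\mid Y^t_{-ij})\|_F^2 .$$
Each diagonal block of $C$ has Frobenius norm at most one, and each off-diagonal block is present with probability $(1-t)^2$. Therefore
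$$\mathbb E\|C\|_F^2\le(1-t)d+4(1-t)^2d\,|b'(t)|.$$
Since $b$ is non-increasing with values in $[0,1]$,
$$\int_0^1\frac{\mathbb E\|C\|_F}{(1-t)d}\,dt\le\frac1{\sqrt d}\int_0^1\Big(\frac1{\sqrt{1-t}}+2\sqrt{|b'(t)|}\Big)dt\le\frac4{\sqrt d}.$$
Combine this with (11) and the triangle inequality in $L^2$. ∎

## B. Proofs for Section 4

We use two published inequalities. The Donsker–Varadhan inequality states that
$$\mathbb E_\nu f\le D(\nu\|\mu)+\log\mathbb E_\mu e^f.$$
Talagrand's (1996) inequality states that any law $\nu$ on $\mathbb R^d$ can be coupled with $\mu=\mathcal N(c,\sigma^2I)$ at mean squared distance at most $2\sigma^2D(\nu\|\mu)$. In particular, the same bound holds for the squared distance between their means.

### B.1 Proof of Theorem 3

Put $s=t-\eta$. The Gaussian vector $Y^s-Y^t$ is independent of $(X,Y^t)$. We realize the attack so that this vector is independent of $(X,Y^t,Y')$. Draw $X'\sim Q_t(\cdot\mid Y')$ using fresh randomness, and define
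$$m=\mathbb E[X\mid Y^s],\qquad a=X-m,\qquad b=X'-m,\qquad\xi=tY^t-sY^s-\eta m.$$
Thus $\xi=\eta a+B_t-B_s$. By Jensen's inequality, the risk is at most $\mathbb E\|a-b\|^2/d$.

The density of $Q_t(\cdot\mid y')$ with respect to $Q_t(\cdot\mid y)$ is at most $\exp(2t\sqrt d\,\|y'-y\|)$. Let $\Pi$ be the law of $(X,X',Y^s,Y^t)$, and let $\Pi_0$ be the corresponding law when $Y'=Y^t$. By convexity,
$$D(\Pi\|\Pi_0)\le2trd.\tag{12}$$

**Step 1: the two errors cannot point in opposite directions.** Let
$$\phi_u(\xi)=\exp\big(\langle u,\xi\rangle-\eta\|u\|^2/2\big),$$
which is the density of $\mathcal N(\eta u,\eta I)$ with respect to $\mathcal N(0,\eta I)$. Define
$$F_Q(\xi)=\int\phi_{x-m}(\xi)\,Q_s(dx\mid Y^s),$$
and define $F_P$ in the same way. Bayes' rule gives
$$Q_t(dx\mid Y^t)=\frac{\phi_{x-m}(\xi)}{F_Q(\xi)}\,Q_s(dx\mid Y^s).$$
Hence, under $\Pi_0$ and given $Y^s$, the triple $(X,X',\xi)$ has density $\phi_a\phi_b/F_Q$ with respect to
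$$P_s(\cdot\mid Y^s)\otimes Q_s(\cdot\mid Y^s)\otimes\mathcal N(0,\eta I).$$
Since $\phi_a\phi_b=e^{\eta\langle a,b\rangle}\phi_{a+b}$, we obtain the identity
$$\mathbb E_{\Pi_0}\big[F_Q(\xi)\,e^{-\eta\langle a,b\rangle}\big]=1.$$
The Donsker–Varadhan inequality and (12) now give
$$\mathbb E\log F_Q-\eta\,\mathbb E\langle a,b\rangle\le2trd.$$

Under $\Pi$, the conditional density of $\xi$ given $Y^s$ is $F_P$, so $\mathbb E\log F_P\ge0$. The chain rule gives $\mathbb E\log(F_P/F_Q)\le D(P^t\|Q^t)$. Consequently,
$$\mathbb E\langle a,b\rangle\ge-\epsilon d/\eta.\tag{13}$$

**Step 2: the attacked sample is nearly centered.** As in Lemma 1, the law of $(X',Y^s,Y^t)$ has divergence at most $\epsilon d$ from the reference law in which $X'\sim Q$ generates both observations. Under that reference law, $\xi$ given $(X',Y^s)$ is $\mathcal N(\eta b,\eta I)$. The chain rule and Talagrand's inequality give
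$$\mathbb E\big\|\mathbb E[\xi\mid X',Y^s]-\eta b\big\|^2\le2\eta\epsilon d.$$
Because $\mathbb E[\xi\mid Y^s]=0$, it follows that $\mathbb E\|\mathbb E[b\mid Y^s]\|^2\le2\epsilon d/\eta$. Since $\|m\|\le\sqrt d$,
$$|\mathbb E\langle b,m\rangle|\le d\sqrt{2\epsilon/\eta}.\tag{14}$$

**Step 3: its second moment is nearly correct.** Apply Talagrand's inequality conditionally on $X'$. It couples $Y^t$ with $\tilde Y=X'+G/\sqrt t$, where $G$ is standard Gaussian and independent of $X'$, so that $\mathbb E\|\tilde Y-Y^t\|^2\le2\epsilon d/t$. Both vectors have second moment at most $d(1+1/t)$. By Cauchy–Schwarz,
$$\mathbb E\|X'\|^2-\mathbb E\|X\|^2=\mathbb E\|\tilde Y\|^2-\mathbb E\|Y^t\|^2\le\frac{d\sqrt{8\epsilon(1+t)}}t.\tag{15}$$

Finally, $\mathbb E\langle a,m\rangle=0$ and $\mathbb E\|a\|^2=dR_s^*$. Expanding the square gives
$$\mathbb E\|a-b\|^2=2dR_s^*+\big(\mathbb E\|X'\|^2-\mathbb E\|X\|^2\big)-2\,\mathbb E\langle b,m\rangle-2\,\mathbb E\langle a,b\rangle.$$
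Substituting (13), (14) and (15) proves the theorem. ∎

### B.2 Proof of Theorem 4

Take $V\in\{-1,1\}^d$ and $w$ from Lemma 3, and set $Y'=Y^t+rV$. Write $\mu=Q_t(\cdot\mid Y^t)$ and $\mu'=Q_t(\cdot\mid Y')$. All points of the cube have the same norm, so
$$\mu'(x)=\frac{\mu(x)\,e^{-tr\|x-V\|^2/2}}{A},$$
where the normalizer satisfies $A\ge\mu(V)\ge w$. It follows that
$$0\le D(\mu'\|\mu)\le\log(1/w)-\frac{tr}2\sum_x\mu'(x)\|x-V\|^2.$$
Jensen's inequality and Lemma 3 give $\mathbb E\|g^Q(Y')-V\|^2\le2L/(tr)$.

Given $Y^t$, the vectors $V$ and $X$ are independent samples from the posterior under $P$. Hence $\mathbb E\|V-X\|^2=2dR_t^*$. The triangle inequality in $L^2$ completes the proof. ∎
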